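\documentclass[12pt]{article}
\usepackage{latexsym,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\par\noindent\textbf{Proof }}{\hfill$\square$\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\co}{co}

\begin{document}

\title{Relaxed Lagrangian duality in convex infinite optimization: Betti numbers bound the number of multipliers}
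\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a convex program on a locally convex space whose constraints depend continuously on an index in a compact space. Suppose that the sets of most violated constraints have mod $2$ Betti numbers at most $\beta_0,\dots,\beta_d$, and no cohomology above degree $d$. We prove that the Lagrangian-Haar dual loses nothing when it is restricted to $\beta_0\prod_{j=1}^d\max\{1,2\beta_j\}$ non-zero multipliers, whatever the dimensions of the decision space and of the index set. Strong and reverse strong duality theorems, a Farkas lemma and optimality conditions follow. The main tool is a theorem of Vietoris-Begle type for maps whose fibres are not acyclic.
\end{abstract}

\section{Introduction}

In two companion papers, Dinh, Goberna, L\'opez and Volle \cite{DGLVa,DGLVb} developed a duality theory in which the supports of the multipliers are prescribed. The primal problem is
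\begin{equation}
(\mathrm{P})\qquad \inf f(x)\quad\text{s.t.}\quad f_t(x)\le 0,\ t\in T,
\end{equation}
with proper convex data on a locally convex space $X$. Each family $\cH$ of non-empty finite subsets of $T$ gives a dual problem
\begin{equation}
(\mathrm{D}_{\cH})\qquad \sup_{H\in\cH,\ \mu\in\R_+^H}\ \inf_{x\in X}\Big\{f(x)+\sum_{t\in H}\mu_tf_t(x)\Big\},
\end{equation}
where $0\times(+\infty)=0$. The largest family, $\mathcal{F}(T)$, yields the Lagrangian-Haar dual $(\mathrm{D})$. We are interested in
\[
\cH_k:=\{H\subset T:\ 1\le |H|\le k\}.
\]

One of the stated aims of that theory is to certify optimality with a fixed number of multipliers \cite[Section 1]{DGLVa}. Its main theorems assume the convexity of a set $\cA_\cH$ or of a function $\varphi_\cH$, both recalled below. This convexity is verified in two general situations. In the first one $\cH$ is directed and covers $T$, so that $(\mathrm{D}_\cH)$ is just $(\mathrm{D})$. In the second one $\cH=\cH_1$, the set $T$ is compact and convex, and $t\mapsto f_t(x)$ is concave and upper semicontinuous. This leaves open which property of a non-concave system makes a fixed number of multipliers sufficient.

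We show that bounded topological complexity is such a property. Let $T$ be compact, let $t\mapsto f_t(x)$ be finite and continuous for $x\in\dom f$, and put
\[
h(x):=\sup_{t\in T}f_t(x),\qquad T(x):=\{t\in T:\ f_t(x)=h(x)\}.
\]
Suppose that, at each infeasible $x\in\dom f$, the $j$-th mod $2$ Betti number of $T(x)$ is at most $\beta_j$, where $\beta_j=0$ for $j>d$. Then $(\mathrm{D}_{\cH_k})$ is as strong as $(\mathrm{D})$, under every linear perturbation of the objective, for some
\begin{equation}\label{intro}
k\le\beta_0\prod_{j=1}^d\max\{1,2\beta_j\}.
\end{equation}
No dimension appears in this bound, and the topology of $T(x)$ may change arbitrarily with $x$ within the given limits. For instance, if $T\subset\R^d$ and the Betti numbers of the sets $T(x)$ never exceed $b$, then $2^{d-1}b^d$ multipliers are enough. If each function $t\mapsto f_t(x)$ is a maximum of $s$ upper semicontinuous quasiconcave functions, chosen freely for each $x$, then the number of multipliers is bounded in terms of $s$ alone. The case $s=1$ contains the $\cH_1$-duality theorems of \cite{DGLVa,DGLVb}.

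The classical bounds are of two kinds. Those of the first kind grow with the dimension. For $X=\R^n$, Helly's theorem gives $n$ multipliers under the Slater condition (\cite{Levin}, \cite[Proposition 5.105]{BoSh}). In the same spirit, B\'ar\'any and Karasev \cite[Theorem 5.4]{BK} used fibrewise joins to show that a set-valued self-map of an $n$-ball, with closed graph and non-empty values, has a point which is a convex combination of $n+1$ points of its image. Nothing of this survives in infinite dimension, where one resorts to multipliers with infinite support (see \cite{HKL} and Example \ref{exLP}). Bounds of the second kind give a single multiplier, but require trivial topology. The model is Debreu's saddle point theorem \cite{Debreu}, based on the Eilenberg-Montgomery fixed point theorem for acyclic values \cite{EM}; Bourgin \cite{Bourgin} allows exceptions on small sets. Betti numbers also bound Helly numbers \cite{GPPTW}. There, however, they are those of intersections in $\R^n$, and the bound depends on $n$.

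One cannot obtain \eqref{intro} by applying the acyclic theory to mixtures of $k$ indices. Already for a circle these mixtures have the homotopy type of the sphere $S^{2k-1}$ \cite{KK}, so they are not acyclic for any $k$. We prove instead that the \emph{obstruction} to choosing such mixtures vanishes. Following Kallel and Karoui \cite{KK}, we pass from mixtures to symmetric products of cones. In characteristic $p$, repeating each point $p^s$ times corresponds to a Frobenius map, and this map removes the top cohomology of the fibres as soon as $p^s$ exceeds its dimension. The degrees are then removed one at a time. The argument uses the Dold-Puppe theory \cite{DP}. It was suggested by the fact that Frobenius kills the higher homotopy groups of a simplicial commutative ring \cite[Section 11]{BhSc}. Related tools appear in \cite{VW}, and estimates with one contribution per degree are familiar for free group actions \cite{Browder,Carlsson}.

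Section 3 contains the topological theorem. Section 4 derives from it a minimax theorem and the $\cH_k$-duality theorems, and shows by examples that every $\beta_j$, as well as the number of degrees, has to be controlled. Section 5 deals with Farkas-type statements and optimality.

\section{Preliminaries}

All topological spaces are Hausdorff, and $T\neq\emptyset$. We write $X^*$ for the topological dual of $X$. The domain, epigraph, conjugate, subdifferential and positive part of a function $u$ are $\dom u$, $\epi u$, $u^*$, $\partial u$ and $u^+$. We abbreviate lower and upper semicontinuous as lsc and usc.

\subsection{Relaxed duality}

As in \cite{DGLVb}, let
\[
\cA_\cH:=\bigcup_{H\in\cH,\ \mu\in\R^H_+}\epi\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*,\qquad
\varphi_\cH:=\inf_{H\in\cH,\ \mu\in\R^H_+}\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*.
\]
The subscript is omitted when $\cH=\mathcal{F}(T)$. Both $\cA$ and $\varphi$ are convex, and
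\[
-\varphi_\cH(0)=\sup(\mathrm{D}_\cH)\le\sup(\mathrm{D})\le\inf(\mathrm{P}).
\]
We denote by $E$ the feasible set of $(\mathrm{P})$. For lsc data, $(\mathrm{P})_\infty$ is the cone on which the recession functions of $f$ and of all the $f_t$ are non-positive. We shall use two known results.

\begin{lemma}[{\cite[Corollary 3.2]{DGLVb}}]\label{lrev}
Let $f$ and all the $f_t$ be lsc, with $E\cap\dom f\ne\emptyset$. Assume that

$\mathrm{(d)}$ for some $H\in\mathcal{F}(T)$ and $\mu\in\R_+^H$, the sublevel sets of $f+\sum_{t\in H}\mu_tf_t$ are weakly locally compact;

$\mathrm{(e)}$ $(\mathrm{P})_\infty$ is a linear subspace.

\noindent Then $\min(\mathrm{P})=\sup(\mathrm{D})\in\R$.
\end{lemma}

\begin{lemma}[\cite{FGH}]\label{lfgh}
If $u_0,u_1$ are real convex functions on a convex set and $\max\{u_0,u_1\}\ge0$ there, then $(1-\theta)u_0+\theta u_1\ge0$ for some $\theta\in[0,1]$.
\end{lemma}

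\subsection{Spaces of bounded type}

Fix a prime $p$ and let $\F$ be the field with $p$ elements. For a locally compact space $Y$, $H_c^*(Y)$ is its sheaf cohomology with compact supports and coefficients in $\F$. It is contravariant for proper maps and invariant under proper homotopies. Each closed set $A\subset Y$ gives a long exact sequence
\begin{equation}\label{les}
\cdots\to H^j_c(Y\setminus A)\to H^j_c(Y)\to H^j_c(A)\to H^{j+1}_c(Y\setminus A)\to\cdots.
\end{equation}
For compact $Y$ one gets the \v{C}ech cohomology $H^*(Y)$, which is the usual one for polyhedra.

\begin{definition}
Let $\beta=(\beta_j)_{j\ge0}$ be a sequence of non-negative integers with $\beta_0\ge1$ and finitely many non-zero terms. A compact space $Y$ is \emph{of type $\beta$} if $Y\neq\emptyset$ and $\dim H^j(Y)\le\beta_j$ for all $j$. For $j\ge1$, let $q_j$ be the least of the numbers $1,p,p^2,\dots$ which is larger than $\beta_j$. We put
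\begin{equation}\label{k}
k=k(\beta):=\beta_0\prod_{j\ge1}q_j .
\end{equation}
\end{definition}

From now on $k$ always has this meaning. For $p=2$ it satisfies \eqref{intro}.

Radon measures on a compact space $T$ carry the weak$^*$ topology, and $\delta_t$ is the Dirac measure at $t$. We denote by $P_k(T)$ the set of probability measures supported by at most $k$ points. It is compact, being a continuous image of the product of $T^k$ with a simplex.

\subsection{Divided powers}

In this subsection and in Section 3, vector spaces and sheaves are over $\F$. For $m\ge 1$, let $\Gamma^mV$ be the space of tensors in $V^{\otimes m}$ fixed by the symmetric group $\mathfrak{S}_m$. In a basis of $V$, its elements are the finitely supported symmetric arrays $w(i_1,\dots,i_m)$. If $q$ is a power of $p$, define a linear map $v_{m,q}:\Gamma^{mq}V\to\Gamma^mV$ by repeating each index $q$ times:
\begin{equation}\label{ver}
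(v_{m,q}w)(i_1,\dots,i_m):=w(i_1,\dots,i_1,\ \dots,\ i_m,\dots,i_m).
\end{equation}
The map $v_q:=v_{1,q}$ is onto. One has $\Gamma^{mq}V\subset\Gamma^m(\Gamma^qV)$, and
\begin{equation}\label{rules}
v_{m,q}=\Gamma^m(v_q)\big|_{\Gamma^{mq}V},\qquad v_{m,q'q}=v_{m,q'}\circ v_{mq',q}.
\end{equation}
These maps are independent of the basis and natural in $V$. Indeed, the orbit of a non-constant $q$-tuple under cyclic shifts has cardinality divisible by $p$, and $a^q=a$ in $\F$. Hence $\ell(v_qw)=\ell^{\otimes q}(w)$ for every linear form $\ell$. This proves the claim for $v_q$, which is thus the transpose of the Frobenius map $\ell\mapsto\ell^q$. The general case follows from \eqref{rules}.

We use cosimplicial objects as in \cite[Chapter 8]{Weibel}. Their cohomology is that of the associated cochain complex. We call such an object \emph{exact} if its cohomology vanishes, and a morphism is a \emph{quasi-isomorphism} if it induces an isomorphism in cohomology. Tensor products and $\Gamma^m$ are applied degreewise. By the Eilenberg-Zilber theorem, tensor products obey the K\"unneth formula.

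By the Dold-Kan theorem \cite[Section 8.4]{Weibel}, normalization $M\mapsto NM$ is an equivalence between the cosimplicial objects of an abelian category and its cochain complexes in degrees $\ge0$. It respects cohomology and homotopies. Quasi-isomorphisms of complexes of vector spaces are homotopy equivalences, and any functor applied degreewise preserves cosimplicial homotopies. Therefore \emph{$\Gamma^m$ preserves quasi-isomorphisms} \cite{DP}.

For $j\ge1$, let $Q_j$ be the cosimplicial vector space of reduced cochains on the simplicial sphere $\Delta[j]/\partial\Delta[j]$. Thus $Q_j^n$ consists of the functions on the finite set of its $n$-simplices which vanish at the base point. The cohomology of $Q_j$ is $\F$, in degree $j$. The next lemma is classical.

\begin{lemma}\label{lkoszul}
Let $M$ be a cosimplicial vector space with $H^i(M)=0$ for $i\ne1$ and $\dim H^1(M)<m$. Then $\Gamma^mM$ is exact.
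\end{lemma}

\begin{pf}
Up to a quasi-isomorphism, $M=H^1(M)\otimes Q_1$. Let $V$ be the dual of $H^1(M)$ and $R$ the symmetric algebra of $V$. Since $\dim Q_1^n=n$, the dual of $\Gamma^mM^n$ is the part of polynomial degree $m$ in the symmetric algebra of $V^{\oplus n}$, that is, in $R^{\otimes n}$. The inner faces multiply two adjacent factors, and the two outer faces apply the augmentation. This is the bar complex computing $\mathrm{Tor}^R(\F,\F)$. By the Koszul resolution, the part of polynomial degree $m$ in $\mathrm{Tor}^R(\F,\F)$ is the exterior power $\Lambda^mV$. It vanishes because $\dim V<m$.
\end{pf}

For a sheaf $\cG$, let $\Gamma^m\cG$ be the sheaf associated with $U\mapsto\Gamma^m(\cG(U))$. Since $\Gamma^m$ commutes with filtered colimits, $(\Gamma^m\cG)_x=\Gamma^m(\cG_x)$. All of the above therefore extends, stalk by stalk, to cosimplicial sheaves $\cM$. We write $H^i(\cM)$ for their cohomology sheaves and $\mathbb{H}_c^*(B,\cM)$ for their hypercohomology with compact supports on a locally compact space $B$.

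We also need three standard facts about locally compact spaces \cite[Section 2.5]{KS}. The stalk at $x$ of a direct image with proper supports is the space of compactly supported sections on the fibre over $x$. Such direct images preserve c-soft sheaves. Finally, $\mathbb{H}^*_c$ of a bounded below complex of c-soft sheaves is the cohomology of its complex of compactly supported sections.

\section{A Vietoris-Begle theorem for non-acyclic fibres}

The first lemma removes one degree of cohomology. The sheaves in it are not assumed to be locally constant in any sense, and this is what will allow the topology of $T(x)$ to jump.

\begin{lemma}\label{lkey}
Let $j\ge1$ and let $q$ be a power of $p$. Let $\cM$ be a cosimplicial sheaf such that $N\cM$ vanishes above degree $j+1$ and all stalks of $\cG:=H^{j+1}(\cM)$ have dimension less than $q$. Then $v_q:\Gamma^q\cM\to\cM$ factors as
\[
\Gamma^q\cM\xrightarrow{\ \psi\ }\cM'\xrightarrow{\ \iota\ }\cM,
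\]
where $\cM'$ is a cosimplicial sheaf with $H^i(\cM')\cong H^i(\cM)$ for $i\le j$ and $H^i(\cM')=0$ for $i>j$.
\end{lemma}

\begin{pf}
Put
\[
\cU:=\cG\otimes Q_1,\qquad \cK:=\cU\otimes Q_j,\qquad \cN:=(\Gamma^q\cU)\otimes Q_j .
\]
The only cohomology of $\cK$ is $\cG$, in degree $j+1$. By Lemma \ref{lkoszul} and the K\"unneth formula, $\cN$ is exact.

Choose a normalized cocycle $z$ generating $H^{j+1}(Q_1\otimes Q_j)$. The projection $N^{j+1}\cM\to\cG$, followed by $g\mapsto g\otimes z$, defines a map of complexes $N\cM\to N\cK$ which is zero in the other degrees. By the Dold-Kan theorem it comes from a cosimplicial map $a:\cM\to\cK$, and $H^{j+1}(a)$ is an isomorphism. We also have the epimorphism $b:=v_q\otimes\mathrm{id}:\cN\to\cK$. Define $\cM'$ by the exact sequence
\[
0\longrightarrow\cM'\longrightarrow\cM\oplus\cN\xrightarrow{\ a-b\ }\cK\longrightarrow0,
\]
and let $\iota$ be the projection to $\cM$. The long exact sequence shows that $\cM'$ has the required cohomology.

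It remains to construct $\psi$. In degree $n$, $\cK^n$ is a product of copies of $\cU^n$, one for each $n$-simplex $y$ of the $j$-sphere other than the base point. Let $e_y:\cK^n\to\cU^n$ be the projections, and put $e_y=0$ when $y$ is the base point. Let $c:\Gamma^q\cK^n\to\cN^n$ be the map with components $\Gamma^q(e_y)$.

A monotone map $\theta:[n]\to[n']$ acts on $\cK$ by the rule $e_{y'}\circ\theta_*=\theta_*\circ e_{\theta^*y'}$, and it acts on $\cN$ in the same way. Applying $\Gamma^q$ to this rule, and using that $\Gamma^q$ sends zero maps to zero maps, we see that $c$ is cosimplicial. By naturality,
\[
e_y\circ v_q=v_q\circ\Gamma^q(e_y)=e_y\circ b\circ c\qquad\text{for all }y.
\]
Hence $b\circ c=v_q$ on $\Gamma^q\cK$, and so
\[
a\circ v_q=v_q\circ\Gamma^q(a)=b\circ c\circ\Gamma^q(a).
\]
Thus $\psi:=(v_q,\ c\circ\Gamma^q(a))$ maps $\Gamma^q\cM$ into $\cM'$, and $\iota\circ\psi=v_q$.
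\end{pf}

In the rest of this section $m:=\beta_0$ and $q:=\prod_{j\ge1}q_j$, so that $k=mq$.

\begin{lemma}\label{lnil}
Let $\cM$ be a cosimplicial sheaf on a locally compact space $B$. Assume that, for all $x\in B$ and $j\ge1$,
\[
H^0(\cM_x)=0,\qquad \dim H^1(\cM_x)<\beta_0,\qquad \dim H^{j+1}(\cM_x)\le\beta_j .
\]
Then $v_{m,q}$ induces the zero map $\mathbb{H}^*_c(B,\Gamma^k\cM)\to\mathbb{H}^*_c(B,\Gamma^m\cM)$.
\end{lemma}

\begin{pf}
We use induction on the number of indices $j\ge1$ with $\beta_j\ne0$. If there is none, $\Gamma^m\cM$ is exact by Lemma \ref{lkoszul}, and its hypercohomology vanishes.

Otherwise, let $j$ be the largest such index and write $q=q'q_j$. Truncate $N\cM$ by keeping only the cocycles in degree $j+1$ and nothing above. The result corresponds to a cosimplicial subsheaf whose inclusion in $\cM$ is a quasi-isomorphism. Since $v_{m,q}$ is natural and divided powers preserve quasi-isomorphisms, we may replace $\cM$ by this subsheaf.

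Lemma \ref{lkey} now gives $v_{q_j}=\iota\circ\psi$. The sheaf $\cM'$ satisfies our assumptions with $\beta_j$ replaced by $0$. By \eqref{rules} and the naturality of $v_{m,q'}$, the map $v_{m,q}$ is the composite
\[
\Gamma^{k}\cM\subset\Gamma^{mq'}(\Gamma^{q_j}\cM)\xrightarrow{\Gamma^{mq'}(\psi)}\Gamma^{mq'}\cM'\xrightarrow{v_{m,q'}}\Gamma^m\cM'\xrightarrow{\Gamma^m(\iota)}\Gamma^m\cM .
\]
The middle arrow induces zero by the induction hypothesis.
\end{pf}

We next give this a geometric meaning. Let $L\to B$ be a continuous map of locally compact spaces, with fibres $L_x$. Denote by
\[
L^{(l)}:=(L\times_B\dots\times_BL)/\mathfrak{S}_l
\]
the locally compact space of unordered $l$-tuples of points lying in a common fibre. Repeating each point $q$ times gives a proper map $\tau:L^{(m)}\to L^{(k)}$.

\begin{proposition}\label{prep}
Assume that, for all $x\in B$ and $j\ge1$,
\[
H_c^0(L_x)=0,\qquad\dim H_c^1(L_x)<\beta_0,\qquad\dim H_c^{j+1}(L_x)\le\beta_j .
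\]
Then $\tau^*:H^*_c(L^{(k)})\to H^*_c(L^{(m)})$ is zero.
\end{proposition}

\begin{pf}
We compute with totally disconnected covers, as in \cite{Dyckhoff}. A totally disconnected locally compact space $Y$ has a basis of compact open sets, so its constant sheaf is c-soft. Let $C_c(Y)$ be the space of locally constant functions $Y\to\F$ with compact support. Then $C_c(Y)^{\otimes l}=C_c(Y^l)$, and hence
\begin{equation}\label{sym}
\Gamma^lC_c(Y)=C_c(Y^l/\mathfrak{S}_l).
\end{equation}
Any finite subset of $C_c(Y)$ lies in the span of the characteristic functions of some disjoint compact open sets. Using these as a basis in \eqref{ver}, we see that $v_{m,q}$ becomes, under \eqref{sym}, the pull-back by the map which repeats each point $q$ times.

Choose a proper surjection $L_0\to L$ with $L_0$ totally disconnected and locally compact. For example, the one-point compactification of $L$ is a continuous image of the Stone-\v{C}ech compactification of its underlying discrete set, and $L_0$ can be the preimage of $L$. Let $L_n$ be the fibre product of $n+1$ copies of $L_0$ over $L$. These spaces form a simplicial space $L_\bullet$ over $B$. For each $l\ge1$ we obtain a simplicial space $L_\bullet^{(l)}$, whose terms are totally disconnected, locally compact, and proper over $L^{(l)}$.

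The direct images of their constant sheaves form a complex of c-soft sheaves on $L^{(l)}$. Consider a point of $L^{(l)}$ made of distinct points $y_i\in L$ with multiplicities $l_i$, and let $F_i\ne\emptyset$ be the compact fibre of $L_0$ over $y_i$. By \eqref{sym}, the stalk of the complex at this point is
\[
\bigotimes_i\Gamma^{l_i}C_c(F_i^{\bullet+1}).
\]
The inclusion of the constants in $C_c(F_i^{\bullet+1})$ is a quasi-isomorphism; a contraction is obtained by fixing the first variable at a point of $F_i$. This property passes to divided powers and tensor products. So the complex is a resolution of the constant sheaf, and
\begin{equation}\label{descent}
H^*_c(L^{(l)})=H^*\big(C_c(L_\bullet^{(l)})\big).
\end{equation}
The repetition maps $L_\bullet^{(m)}\to L_\bullet^{(k)}$ cover $\tau$. They give a morphism of resolutions, and therefore induce $\tau^*$ in \eqref{descent}.

Now let $\cM^n$ be the direct image with proper supports of the constant sheaf under $L_n\to B$. Its stalk at $x$ is $C_c((L_n)_x)$. Formula \eqref{descent}, applied to the space $L_x$ with $l=1$, gives $H^*(\cM_x)=H_c^*(L_x)$. So Lemma \ref{lnil} applies to $\cM$.

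Multiplication of functions maps $\Gamma^l\cM^n$ to the direct image with proper supports of the constant sheaf under $L_n^{(l)}\to B$. By \eqref{sym} this map is an isomorphism on stalks, and it carries $v_{m,q}$ to the pull-back by repetition. In particular $\Gamma^l\cM^n$ is c-soft, and its space of compactly supported sections is $C_c(L_n^{(l)})$. Hence
\[
\mathbb{H}_c^*(B,\Gamma^l\cM)=H^*_c(L^{(l)}),
\]
and $v_{m,q}$ induces $\tau^*$. Lemma \ref{lnil} gives $\tau^*=0$.
\end{pf}

\begin{theorem}[Vietoris-Begle theorem with $k$ points]\label{tvb}
Let $B$ be locally compact and $T$ compact. Let $Z\subset B\times T$ be a closed set all of whose sections $Z_x:=\{t:(x,t)\in Z\}$ are of type $\beta$. Put
\[
W:=\{(x,\nu)\in B\times P_k(T):\ \supp\nu\subset Z_x\}.
\]
Then the projection $\pi:W\to B$ is proper and $\pi^*:H^*_c(B)\to H^*_c(W)$ is injective.
\end{theorem}

\begin{pf}
Consider
\[
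L:=\{(x,s\delta_t):(x,t)\in Z,\ s\ge0\},\qquad
\widehat W:=\{(x,s\nu):(x,\nu)\in W,\ 0\le s\le1\}.
\]
In each of $W$, $L$ and $\widehat W$, the part where $x$ lies in a given compact set and the mass is at most a given constant is a continuous image of a compact space. So the three spaces are locally compact, and $W$ and $\widehat W$ are proper over $B$.

The fibre $L_x$ is homeomorphic to the complement of the base $Z_x$ in the compact cone over $Z_x$. This cone is contractible and $Z_x\ne\emptyset$. By \eqref{les},
\[
H_c^0(L_x)=0,\quad\dim H^1_c(L_x)=\dim H^0(Z_x)-1,\quad H_c^{j+1}(L_x)\cong H^j(Z_x)\ \ (j\ge1).
\]
So Proposition \ref{prep} applies to $L\to B$.

Let $\sigma:B\to\widehat W\setminus W$ be given by $\sigma(x)=(x,0)$. It is the composite of the proper maps
\[
B\longrightarrow L^{(m)}\xrightarrow{\ \tau\ }L^{(k)}\longrightarrow\widehat W\setminus W .
\]
Here the first map sends $x$ to $m$ copies of $(x,0)$. The last one sends the tuple $(x,\nu_1),\dots,(x,\nu_k)$ to $\big(x,\nu/(1+\nu(T))\big)$, where $\nu=\nu_1+\dots+\nu_k$. Hence $\sigma^*=0$.

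As a map into $\widehat W$, $\sigma$ is a proper homotopy inverse of the projection to $B$. It therefore identifies $H_c^*(\widehat W)$ with $H^*_c(B)$. Under this identification, the sequence \eqref{les} for $W\subset\widehat W$ reads
\[
H^*_c(\widehat W\setminus W)\xrightarrow{\ \sigma^*\ }H^*_c(B)\xrightarrow{\ \pi^*\ }H^*_c(W).
\]
Since $\sigma^*=0$, the map $\pi^*$ is injective.
\end{pf}

Only the following consequence is needed in the later sections.

\begin{corollary}[Coincidence theorem]\label{ccoin}
Let $K\subset\R^n$ be non-empty, compact and convex, let $T$ be compact, and let $Z\subset K\times T$ be closed with all sections of type $\beta$. For each continuous map $g:P_k(T)\to K$ there exists $\nu\in P_k(T)$ with $\supp\nu\subset Z_{g(\nu)}$.
\end{corollary}

\begin{pf}
Extend $Z$ to $B=\R^n$ by giving to each $x$ the section of its nearest point in $K$, and form $W$ as above. If the conclusion fails, then $u(x,\nu):=x-g(\nu)$ does not vanish on $W$. Since $g$ is bounded, $x-sg(\nu)$, $0\le s\le1$, is a proper homotopy from $\pi$ to $u$. The image of $u$ is closed, so it misses an open ball $U$ around the origin. The map $H^n_c(U)\to H_c^n(\R^n)\cong\F$ is an isomorphism. By \eqref{les}, the restriction from $H_c^n(\R^n)$ to $H^n_c(\R^n\setminus U)$ is zero. Thus $\pi^*=u^*=0$ in degree $n$, contrary to Theorem \ref{tvb}.
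\end{pf}

\begin{remark}
Take $T=K$ and let $g(\nu)$ be the barycentre of $\nu$. We obtain that a set-valued self-map of $K$, with closed graph and values of type $\beta$, has a point which is a convex combination of $k$ points of its image. For $\beta=(1,0,0,\dots)$ this is the Eilenberg-Montgomery theorem \cite{EM} on $K$. In general, $k$ replaces the number $n+1$ of \cite[Theorem 5.4]{BK}.
\end{remark}

\begin{example}\label{extorus}
The number \eqref{k} can be optimal in Theorem \ref{tvb} with arbitrarily many factors. Let $Y=(S^1)^r$, $\beta_j=\binom rj$ and $p>\max_j\beta_j$, so that $k=p^r$. Let $l<k$. The group $G=(\mathbb{Z}/p)^r$ acts freely on $Y$ by rotations, so it fixes no point of $P_l(Y)$.

Given $\nu\in P_l(Y)$, choose a non-trivial character $\chi$ of $G$ which is trivial on the stabilizer of $\nu$. By extension and averaging, there is a continuous $\chi$-equivariant function $P_l(Y)\to\mathbb{C}$ not vanishing at $\nu$. By compactness, finitely many such functions, with characters $\chi_1,\dots,\chi_N$, have no common zero.

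Let $\widetilde B=(S^{2N+1})^r$, $B=\widetilde B/G$ and $T=(\widetilde B\times Y)/G$, and let $Z_x\cong Y$ be the fibre of $T\to B$. With $l$ in place of $k$ we have $W=(\widetilde B\times P_l(Y))/G$. The sum of the line bundles on $B$ defined by $\chi_1,\dots,\chi_N$ acquires a nowhere zero section over $W$. So $\pi^*$ kills its Euler class. That class is a product of $N$ non-zero linear forms in the subring $\F[y_1,\dots,y_r]/(y_1^{N+1},\dots,y_r^{N+1})$ of $H^*(B)$, hence it is not zero.
\end{example}

\section{$\cH_k$-duality}

We begin with a minimax theorem in which the maximizing player mixes at most $k$ strategies. For a function $F$ on $C\times T$ and $\nu=\sum_t\nu_t\delta_t\in P_k(T)$, write $F(x,\nu):=\sum_t\nu_tF(x,t)$.

\begin{theorem}[Minimax theorem with $k$ points]\label{tmm}
Let $C$ be a non-empty convex subset of a real vector space, $T$ a compact space, and $\alpha\in\R$. Let $F:C\times T\to\R$ be convex in $x$ and usc in $t$, with $\max_{t\in T}F(x,t)\ge\alpha$ for all $x\in C$. Assume one of the following:

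$\mathrm{(i)}$ for all $x\in C$, $F(x,\cdot)$ is continuous and its set of maximizers is of type $\beta$;

$\mathrm{(ii)}$ for all $x\in C$, the set $\{t:F(x,t)\ge\alpha\}$ is of type $\beta$.

\noindent Then there exists $\nu\in P_k(T)$ such that $F(x,\nu)\ge\alpha$ for all $x\in C$.
\end{theorem}

\begin{pf}
We may take $\alpha=0$. For fixed $x$, the function $\sum_{i=1}^ks_iF(x,t_i)$ is usc in the weights $s_i$ and the points $t_i$. The superlevel sets of $F(x,\cdot)$ on $P_k(T)$ are thus continuous images of compact sets, so $F(x,\cdot)$ is usc on $P_k(T)$.

Suppose that the conclusion fails. By compactness, there are $x_1,\dots,x_n\in C$ and $\eta>0$ such that the open sets $\{\nu:F(x_i,\nu)<-\eta\}$ cover $P_k(T)$. Let $(\omega_i)$ be a partition of unity subordinate to this cover. Choose $\gamma\ge0$ with $F(x_i,t)\le\gamma$ for all $i$ and $t$, and then $\varepsilon\in(0,1)$ with $\varepsilon\gamma<(1-\varepsilon)\eta$. Let $\Delta$ be the unit simplex of $\R^n$, and put
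\[
K:=\{y\in\Delta:y_i\ge\varepsilon/n\text{ for all }i\},\qquad g_i:=(1-\varepsilon)\omega_i+\varepsilon/n,
\]
\[
G(y,t):=F\Big(\sum_iy_ix_i,\,t\Big)\qquad(y\in\Delta,\ t\in T).
\]
Then $g=(g_i)$ maps $P_k(T)$ continuously into $K$. By convexity, $G\le\gamma$ and
\begin{equation}\label{neg}
G(g(\nu),\nu)\le\sum_ig_i(\nu)F(x_i,\nu)\le-(1-\varepsilon)\eta+\varepsilon\gamma<0\qquad\text{for all }\nu\in P_k(T).
\end{equation}

We claim that $G$ is jointly usc on $K\times T$, and jointly continuous in case (i). Fix $y^0\in K$ and $\theta\in(0,1)$. The point $y^0$ lies in the relative interior of $\Delta$. So, for $y\in K$ close to $y^0$, there are $y',y''\in\Delta$ with $y=(1-\theta)y^0+\theta y'$ and $y^0=(1-\theta)y+\theta y''$. Convexity gives, for all $t\in T$,
\[
\frac{G(y^0,t)-\theta\gamma}{1-\theta}\le G(y,t)\le(1-\theta)G(y^0,t)+\theta\gamma .
\]
The claim follows by letting first $(y,t)\to(y^0,t^0)$ and then $\theta\to0$.

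For $y\in K$, let $Z_y$ be the set of maximizers of $G(y,\cdot)$ in case (i), and the set $\{t:G(y,t)\ge0\}$ in case (ii). By the claim, these are the sections of a closed subset of $K\times T$. They are of type $\beta$, and $G(y,\cdot)\ge0$ on $Z_y$. Corollary \ref{ccoin} yields $\nu$ with $G(g(\nu),\nu)\ge0$, which contradicts \eqref{neg}.
\end{pf}

We return to $(\mathrm{P})$ and consider the following conditions.

\smallskip
$\mathrm{(a)}$ Every $f_t$ is finite on $\dom f$.

$\mathrm{(b)}$ $T$ is a compact space.

$\mathrm{(c)}$ For each $x\in\dom f$, the function $t\mapsto f_t(x)$ is continuous, and $T(x)$ is of type $\beta$ if $h(x)>0$.

$\mathrm{(c')}$ For each $x\in\dom f$, the function $t\mapsto f_t(x)$ is usc, and $\{t:f_t(x)\ge r\}$ is of type $\beta$ if $0<r\le h(x)$.

\begin{definition}
The problem $(\mathrm{P})$ is \emph{of type $\beta$} if it satisfies $\mathrm{(a)}$, $\mathrm{(b)}$, and one of $\mathrm{(c)}$, $\mathrm{(c')}$.
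\end{definition}

For such a problem $h$ is finite and convex on $\dom f$. The main theorem needs no constraint qualification and no semicontinuity in $x$.

\begin{theorem}[$\cH_k$-duality]\label{tmain}
Let $(\mathrm{P})$ be of type $\beta$, and let $k$ be given by \eqref{k}. For all $x^*\in X^*$ and $\rho\ge0$,
\begin{equation}\label{pen}
\inf_{\dom f}\big(f-x^*+\rho h^+\big)=\max_{\substack{H\in\cH_k,\ \mu\in\R^H_+\\ \sum_{t\in H}\mu_t\le\rho}}\ \inf_X\Big(f-x^*+\sum_{t\in H}\mu_tf_t\Big).
\end{equation}
Consequently,
\[
\cA_{\cH_k}=\cA,\qquad\varphi_{\cH_k}=\varphi,\qquad\sup(\mathrm{D}_{\cH_k})=\sup(\mathrm{D}).
\]
In particular $\cA_{\cH_k}$ and $\varphi_{\cH_k}$ are convex, and $(\mathrm{D}_{\cH_k})$ is solvable whenever $(\mathrm{D})$ is.
\end{theorem}

\begin{pf}
The assumptions involve $f$ only through its domain, so we may take $x^*=0$ in \eqref{pen}. Call its left-hand side $\alpha$; then $\alpha<+\infty$. Every finitely supported $\lambda\ge0$ with $\sum_t\lambda_t\le\rho$ satisfies
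\begin{equation}\label{weak}
\sum_t\lambda_tf_t\le\rho h^+\quad\text{on }\dom f.
\end{equation}
So no term on the right of \eqref{pen} exceeds $\alpha$. If the convex set $C:=\{x:f(x)<\alpha\}$ is empty, the value $\alpha$ is attained at $\mu=0$.

Assume that $C\ne\emptyset$. Then $\alpha\in\R$ and $\rho>0$. For $x\in C$, the definition of $\alpha$ gives
\[
0<r(x):=\frac{\alpha-f(x)}{\rho}\le h^+(x)=h(x).
\]
Consider $F(x,t):=f(x)+\rho f_t(x)$ on $C\times T$. Its maximum in $t$ is at least $\alpha$ and is attained exactly on $T(x)$. Moreover,
\[
\{t:F(x,t)\ge\alpha\}=\{t:f_t(x)\ge r(x)\}.
\]
So Theorem \ref{tmm} applies, through (i) under (c) and through (ii) under $\mathrm{(c')}$. It gives $\nu\in P_k(T)$ such that $u:=f+\rho\sum_t\nu_tf_t\ge\alpha$ on $C$. Therefore $\max\{f-\alpha,u-\alpha\}\ge0$ on $\dom f$. By Lemma \ref{lfgh}, there is $\theta\in[0,1]$ with
\[
f+\theta\rho\sum_t\nu_tf_t\ge\alpha
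\]
on $\dom f$, and hence on $X$. Thus $H=\supp\nu$ and $\mu=\theta\rho\nu$ attain $\alpha$, which proves \eqref{pen}.

Now let $x^*\in X^*$ and let $\lambda\ge0$ be finitely supported. Take $\rho=\sum_t\lambda_t$. By \eqref{weak} and \eqref{pen}, there are $H\in\cH_k$ and $\mu\in\R_+^H$ with
\[
\Big(f+\sum_{t\in H}\mu_tf_t\Big)^*(x^*)\le\Big(f+\sum_t\lambda_tf_t\Big)^*(x^*).
\]
All the remaining assertions follow from this inequality.
\end{pf}

\begin{corollary}[$\cH_k$-strong duality]\label{cstrong}
Let $(\mathrm{P})$ be of type $\beta$ and satisfy the Slater condition
\begin{equation}\label{slater}
\exists\,\widehat x\in\dom f:\quad f_t(\widehat x)<0\ \text{ for all }t\in T.
\end{equation}
Then $\inf(\mathrm{P})=\max(\mathrm{D}_{\cH_k})$. In particular, some subproblem with at most $k$ constraints has the same value as $(\mathrm{P})$.
\end{corollary}

\begin{pf}
We may assume that $\alpha:=\inf(\mathrm{P})$ is finite. Then $\max\{f-\alpha,h\}\ge0$ on $\dom f$. By Lemma \ref{lfgh}, $(1-\theta)(f-\alpha)+\theta h\ge0$ there for some $\theta\in[0,1]$. The supremum defining $h(\widehat x)$ is attained, so $h(\widehat x)<0$ and $\theta<1$. With $\rho=\theta/(1-\theta)$ we get $f+\rho h^+\ge\alpha$ on $\dom f$. By \eqref{pen}, some $(H,\mu)$ with $H\in\cH_k$ has dual value at least $\alpha$. Weak duality, for $(\mathrm{P})$ and for the subproblem indexed by $H$, gives both assertions.
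\end{pf}

\begin{corollary}[$\cH_k$-reverse strong duality]\label{crev}
Let $(\mathrm{P})$ be of type $\beta$, with lsc data and $E\cap\dom f\ne\emptyset$. If conditions $\mathrm{(d)}$ and $\mathrm{(e)}$ hold, then
\[
\min(\mathrm{P})=\sup(\mathrm{D}_{\cH_k})\in\R .
\]
\end{corollary}

\begin{pf}
Combine Lemma \ref{lrev} with Theorem \ref{tmain}.
\end{pf}

The statement of the next corollary involves no cohomology. Its assumption on superlevel sets holds when each function $t\mapsto f_t(x)$ is a maximum of $s$ usc quasiconcave functions on a convex set $T$. These functions need not be convex, or even continuous, in $x$.

\begin{corollary}[Multimodal constraints]\label{cmodal}
Let $T$ be a compact subset of a locally convex space, and assume $\mathrm{(a)}$. Suppose that, for each $x\in\dom f$, the function $t\mapsto f_t(x)$ is usc and each set $\{t:f_t(x)\ge r\}$, $r>0$, is a union of at most $s$ closed convex sets. Then Theorem \ref{tmain} and Corollaries \ref{cstrong} and \ref{crev} apply with some $k\le s\,2^{(s-1)(s-2)}$.
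\end{corollary}

\begin{pf}
Non-empty intersections of the convex pieces are compact and contractible. By Leray's theorem for finite closed covers \cite[II.5.2]{Godement}, their union has the cohomology of the nerve, a simplicial complex with at most $s$ vertices. For $j\ge1$, the $j$-cycles of the nerve are cycles of the full simplex on $s$ vertices, and the latter form a space of dimension $\binom{s-1}{j+1}$. So $\mathrm{(c')}$ holds with $\beta_0=s$ and $\beta_j=\binom{s-1}{j+1}$. With $p=2$ we have $q_j\le2^{s-1}$ for $1\le j\le s-2$, and $q_j=1$ for the other $j\ge1$.
\end{pf}

For $s=1$ we recover \cite[Theorem 5.3]{DGLVa} and \cite[Corollary 3.1]{DGLVb}.

\begin{remark}
$\mathrm{(i)}$ Compact subsets of $\R^d$, $d\ge1$, have no cohomology in degrees $\ge d$. So, if $T\subset\R^d$ and the mod $2$ Betti numbers in $\mathrm{(c)}$ or $\mathrm{(c')}$ are at most $b$, then $k\le2^{d-1}b^d$.

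$\mathrm{(ii)}$ In robust optimization, $T$ is a disjoint union of uncertainty sets $T_i$, possibly infinitely many. Assume that the subproblem indexed by $T_i$ is of type $\beta^i$. Let $\cH$ consist of the non-empty finite sets with at most $k(\beta^i)$ points in each $T_i$. Then $\cA_\cH=\cA$ and $\varphi_\cH=\varphi$. Indeed, a finitely supported multiplier meets finitely many $T_i$. Apply Theorem \ref{tmain} to each of them in turn, treating the other terms of the Lagrangian as part of the objective. By $\mathrm{(a)}$, this does not change the domain of the objective.
\end{remark}

\begin{example}\label{exLP}
Given a compact set $T\subset\R^n$ and $c\in\co T$, consider the linear problem
\[
(\mathrm{P})\qquad\inf_{(x,y)\in\R^n\times\R}\ y-\langle c,x\rangle\quad\text{s.t.}\quad\langle t,x\rangle-y\le0,\ t\in T.
\]
It satisfies \eqref{slater}, and $\min(\mathrm{P})=0$. The value of $(\mathrm{D}_{\cH_l})$ is $0$ if $c$ is a convex combination of $l$ points of $T$, and $-\infty$ otherwise. The sets in $\mathrm{(c)}$ are the sets of maximizers of linear forms on $T$.

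$\mathrm{(i)}$ Let $T$ be the $j$-skeleton of a simplex with $N$ vertices, and $c$ its barycentre. Each point of $T$ has at most $j+1$ non-zero barycentric coordinates, so at least $N/(j+1)$ multipliers are needed. The sets of maximizers are $j$-skeleta of faces, whose reduced cohomology vanishes outside degree $j$. Hence no $\beta_j$ can be left uncontrolled. For $j=0$, the bound $k=\beta_0=N$ is attained.

$\mathrm{(ii)}$ Let $T$ be the unit sphere $S^j$, $j\ge1$, and $c=0$. For $p=2$ we get $k=2$, which is attained.

$\mathrm{(iii)}$ Let $T=\{uu^{\top}:u\in S^d\}$ in the space of symmetric matrices of order $d+1$, and $c=I/(d+1)$. Since $c$ has full rank, $d+1$ multipliers are needed. The sets of maximizers are real projective spaces, whose Betti numbers are at most one. Hence the number of degrees must enter the bound. If the same constraints are indexed by $u\in S^d$, these sets become spheres. So a bound on the total Betti number of each of them is not sufficient either. For $d=2$ and $p=3$, the projective spaces are of type $(1,1,0,\dots)$, and $k=3$ is attained. Thus $q_j$ cannot in general be replaced by $\beta_j+1$.

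$\mathrm{(iv)}$ Replace $\R^n$ by $C[0,1]$, let $T$ consist of the Dirac measures, and let $c$ be Lebesgue measure. Then $\mathrm{(a)}$, $\mathrm{(b)}$, continuity in $t$ and \eqref{slater} all hold, but $\sup(\mathrm{D})=-\infty$. Without the assumption on the sets $T(x)$, there may therefore be no finitely supported multiplier at all.
\end{example}

\begin{remark}
We do not know the least possible number of multipliers for a general $\beta$. In particular, we do not know whether $\sum_j\beta_j$ multipliers suffice when $p=2$. The analogous passage from a product to a sum for free actions of $(\mathbb{Z}/2)^r$ is Carlsson's conjecture, recently proved by VandeBogert \cite{V}.
\end{remark}

\section{$\cH_k$-Farkas lemma and optimality conditions}

The first statement extends \cite[Proposition 4.1]{DGLVb}, which is the concave case with $k=1$.

\begin{proposition}[$\cH_k$-Farkas lemma]\label{pfarkas}
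Let $(\mathrm{P})$ be of type $\beta$ and satisfy \eqref{slater}. For each $\alpha\in\R$, the following are equivalent:

$\mathrm{(i)}$ $f\ge\alpha$ on $E$.

$\mathrm{(ii)}$ There are $H\in\cH_k$ and $\mu\in\R_+^H$ such that $f+\sum_{t\in H}\mu_tf_t\ge\alpha$ on $X$.
\end{proposition}

\begin{pf}
Statement (i) says that $\inf(\mathrm{P})\ge\alpha$. By Corollary \ref{cstrong} this means $\max(\mathrm{D}_{\cH_k})\ge\alpha$, which is (ii).
\end{pf}

\begin{corollary}[$\cH_k$-optimality condition]
Under the same assumptions, a point $\bar x\in E\cap\dom f$ solves $(\mathrm{P})$ if and only if there are $H\in\cH_k$ and $\mu\in\R^H_+$ such that
\begin{equation}\label{kkt}
0\in\partial\Big(f+\sum_{t\in H}\mu_tf_t\Big)(\bar x)\quad\text{and}\quad\mu_tf_t(\bar x)=0\ \text{ for all }t\in H.
\end{equation}
\end{corollary}

\begin{pf}
If $\bar x$ is optimal, apply Proposition \ref{pfarkas} with $\alpha=f(\bar x)$. Evaluating (ii) at $\bar x$ gives $\sum_{t\in H}\mu_tf_t(\bar x)\ge0$, so every term vanishes. Then $\bar x$ minimizes the Lagrangian, and \eqref{kkt} holds. Conversely, \eqref{kkt} gives (ii) with $\alpha=f(\bar x)$.
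\end{pf}

For continuous data, Valadier's formula \cite{Valadier} describes $\partial h(\bar x)$ as the weak$^*$-closed convex hull of the sets $\partial f_t(\bar x)$, $t\in T(\bar x)$. Under a local bound on the topology, the closure is superfluous and the convex combinations have bounded length.

\begin{corollary}[Subdifferential of the supremum]
Let $T$ be compact and let $U$ be an open convex neighbourhood of $\bar x$ on which every $f_t$ is finite and continuous. Assume that, for each $x\in U$, the function $t\mapsto f_t(x)$ is continuous and $T(x)$ is of type $\beta$. Then
\[
\partial h(\bar x)=\bigcup_{\nu\in P_k(T(\bar x))}\ \sum_{t\in\supp\nu}\nu_t\,\partial f_t(\bar x).
\]
\end{corollary}

\begin{pf}
The inclusion $\supset$ is immediate. Let $x^*\in\partial h(\bar x)$. Apply Theorem \ref{tmm} with $C=U$, $\alpha=h(\bar x)$ and $F(x,t)=f_t(x)-\langle x^*,x-\bar x\rangle$. We get $\nu\in P_k(T)$ with
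\[
\sum_t\nu_tf_t(x)\ge h(\bar x)+\langle x^*,x-\bar x\rangle\qquad\text{for all }x\in U.
\]
At $x=\bar x$ this forces $\supp\nu\subset T(\bar x)$, and equality holds there. By convexity the inequality extends to $X$, so $x^*\in\partial\big(\sum_t\nu_tf_t\big)(\bar x)$. The Moreau-Rockafellar sum rule completes the proof.
\end{pf}

With linear $f_t$ and $\bar x=0$, this is a Carath\'eodory theorem without dimension. Let $T\subset X^*$ be weak$^*$-compact, and suppose that every $x\in X$ attains its maximum over $T$ on a set of type $\beta$. Then each point of the weak$^*$-closed convex hull of $T$ is a convex combination of $k(\beta)$ points of $T$.

\end{document}
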